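\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\title[Dimension Monotonicity at Every Dyson Index]{Dimension Monotonicity at Every Dyson Index: Exact Recurrences and Sharp Thresholds for $\beta$-Laguerre Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

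\begin{document}

\begin{abstract}
Let $x_1,\dots,x_N$ have the $\beta$-Laguerre distribution with $\beta>0$ and
real shape $\lambda\ge0$, and put
\[
 C_{s,\lambda}(N)=N^{-s-1}\,\E\sum_{i=1}^Nx_i^s .
\]
At $\beta=2$ the square moments $C_{s,0}(N)$ are known to decrease in $N$ for
$0<s<1$, to increase for $1<s<2$, and to decrease for $s>2$.  We find all
$\beta$ for which these statements hold in every dimension.  The first two hold
if and only if $\beta\ge2$, and the third if and only if $\beta\le2$.  In
particular, the average singular value of the square ensemble is a decreasing
function of the dimension exactly when $\beta\ge2$.  At fixed shape, all moments
of order $0<s<1$ decrease if and only if $\lambda\ge1/\beta-1/2$.  For
$\beta\ge2$ and fixed aspect ratio, the normalized average of every operator
convex function on $[0,\infty)$ is nondecreasing in $N$.  For $\beta\le1$, every
square moment of order $s>1$ decreases.  The proofs use a maximum principle for
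ratios of characteristic polynomials, together with an extension of the unitary
dimension and moment recurrences to all $\beta>0$.  The extended recurrences have
remainders equal to $2/\beta-1$ times explicit quantities of known sign.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model and the question}
Fix $\beta>0$ and write
\[
 \theta:=\frac\beta2,\qquad b:=\frac2\beta-1 .
\]
The $\beta$-Laguerre ensemble of size $N$ and shape $\lambda\ge0$ has density
proportional to \cite[Chapter~3]{Forrester}
\begin{equation}\label{eq:density}
 \prod_{i=1}^Nx_i^{\theta(\lambda+1)-1}\e^{-\theta x_i}
 \prod_{i<k}(x_k-x_i)^{\beta},\qquad 0<x_1<\dots<x_N .
\end{equation}
For $\beta=1,2,4$ and integer $\lambda$, the $x_i$ are the squared singular
values of an $N\times(N+\lambda)$ matrix of independent standard real, complex or
quaternion Gaussian entries.  For $s>0$ we use the notation of \cite{HutnikI}:
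\begin{gather*}
 Q_{s,\lambda}(N):=\E\sum_{i=1}^Nx_i^s,\qquad
 C_{s,\lambda}(N):=\frac{Q_{s,\lambda}(N)}{N^{s+1}},\\
 \Gamma_{N,s,\lambda}:=C_{s,\lambda}(N)-C_{s,\lambda}(N+1).
\end{gather*}
The dependence on $\beta$ is suppressed.  As $N\to\infty$, the normalized moment
tends to the Marchenko--Pastur moment
\[
 m_s=\frac{4^s\,\Gamma(s+1/2)}{\sqrt\pi\,\Gamma(s+2)},
\]
which is the same for all $\beta$.

The direction of approach does depend on $\beta$.  In their work on the little
Grothendieck problem, Bandeira, Kennedy and Singer
\cite[Conjecture~8]{BKS} conjectured that the average singular value
$C_{1/2,0}(N)$ increases with $N$ for real matrices and decreases for complex
matrices.  Hutn\'{\i}k proved both statements \cite{HutnikI,HutnikII}, using exact
formulas that are special to the two symmetry classes.  We ask how the direction
is determined by $\beta$, and where it changes.

\subsection{The square sign diagram}
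At $\beta=2$ the sign of $\Gamma_{N,s,0}$ is that of $(s-1)(s-2)$ for every $N$
\cite{HutnikI,BaslingkerDan}.  Our main result, Theorem~\ref{thm:square}, shows
that each of the three bands of this diagram persists on one side of $\beta=2$
and fails on the other.
\begin{center}
\begin{tabular}{c|c|c}
moment order & in every dimension & in all large dimensions\\ \hline
$0<s<1$ & decreasing if $\beta\ge2$ & increasing if $\beta<2$\\
$1<s<2$ & increasing if $\beta\ge2$ & decreasing if $\beta<2$\\
$s>2$   & decreasing if $\beta\le2$ & increasing if $\beta>2$
\end{tabular}
\end{center}
Thus the unitary ensemble is critical for every $s\notin\{1,2\}$, and it is the
only ensemble that has all three unitary signs.  In the middle band the reversal
is effective: for $\beta<2$ the moments decrease from $N\ge2/(2-\beta)$ on, and
for $\beta\le1$ they decrease from $N=1$.  In the two outer bands we prove the
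reversal only for large $N$.

\subsection{Positive shape and other test functions}
A positive shape can compensate for a small Dyson index.
Theorem~\ref{thm:shape} gives the exact amount:
\[
 \Gamma_{N,s,\lambda}>0\ \text{ for all }N\ge1\text{ and all }0<s<1
 \quad\Longleftrightarrow\quad
 \lambda\ge\frac1\beta-\frac12 .
\]
For the high moments no compensation is possible.  Whatever the fixed shape, they
decrease for all $s>2$ if and only if $\beta\le2$.

The positive results for $s<2$ and $\beta\ge2$ are not special to powers.  We
show that the mean of $(t+x_i/N)^{-1}$ is nondecreasing in $N$ for every $t>0$.
This holds at fixed shape $\lambda\ge1/\beta-1/2$, and at any fixed aspect ratio
when $\beta\ge2$.  In the second case, the average of every operator convex
function on $[0,\infty)$ is nondecreasing (Corollary~\ref{cor:operator}).

\subsection{Recurrences with a signed remainder}
The unitary theory rests on the closed dimension recurrence of Cunden, Mezzadri,
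O'Connell and Simm \cite{CMOS}.  We extend it to every $\beta$ by adding rows and
columns one at a time.  If $M(p,q)$ denotes the moment of order $s$ for $p$ rows
and $q$ columns, the extension reads
\begin{multline*}
 p\bigl[M(p+1,q)-M(p,q)\bigr]+q\bigl[M(p,q)-M(p,q-1)\bigr]\\
 =(s+1)M(p,q)-b\,pq\binom{s+1}{3}\E Z^{s-2}.
\end{multline*}
Here $Z$ is an explicit positive random variable that does not depend on $s$.
This is a discrete form of Euler's relation for a homogeneous function of degree
$s+1$.  It is exact at $\beta=2$, and otherwise its defect has the sign of
$(\beta-2)(s-1)$ in every dimension.  Theorem~\ref{thm:recurrences} also extends
the Haagerup--Thorbj{\o}rnsen recurrence in the moment order \cite{HT} in the
same way.

\subsection{Earlier work}
The unitary sign diagram is due to Hutn\'{\i}k \cite{HutnikI} and to Baslingker
and Dan \cite{BaslingkerDan}.  Abreu and Patil \cite{AbreuPatil} give sharp bounds
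and expansions for the unitary square half moment.  For $\beta=1$ and $s=1/2$,
the paper \cite{HutnikII} proves increase at $\lambda=0$ and decrease for
$\lambda\ge1$, and it locates the limiting transition at $\lambda=1-\pi/4$.  The
conclusion of \cite{HutnikI} asks about general $s$ at $\beta=1$ and $\beta=4$.

For integer $s$ and $\beta\le2$, monotonicity can also be read from the positivity
in $b$ of map expansions; see \cite{ChapuyDolega}.  The $1/N$ correction to
integer moments is known for all $\beta$ \cite{DE06}.  Closed recurrences in the
moment order exist at other special values of $\beta$; see
\cite{RahmanForrester}.  Our recurrences are not closed, and we use only the sign
and the size of their remainders.

We borrow the bidiagonal model from Dumitriu and Edelman \cite{DE02}, and the use
of positive association in this problem from \cite{HutnikI}.  The change of
variables in Lemma~\ref{lem:ibp} is a shifted step of the quotient-difference
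algorithm \cite{Rutishauser}, that is, a Darboux transformation.  The equation in
Lemma~\ref{lem:pde} is a generating-function form of the known
differential-difference system for Selberg correlation integrals
\cite{ForresterRains,RahmanForrester}.  What we add to it is the comparison of
solutions in different dimensions.

\subsection{Proof strategy and organization}
Section~\ref{sec:exact} derives the recurrences from one integration by parts in
the bidiagonal model.  They split the decrement into three sources, the last of
which carries the factor $b$.  Section~\ref{sec:comparison} proves the comparison
of resolvents.  The $N$th root of an expected ratio of characteristic polynomials
solves a parabolic equation, and a one-sided Marchenko--Pastur bound makes it a
supersolution of the equation in dimension $N+1$.  Section~\ref{sec:critical}
finds the limit of $N^2\Gamma_{N,s,\lambda}$, which shows that the thresholds are
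sharp.  Section~\ref{sec:diagram} treats $s>1$ for $\beta\le2$ and assembles the
sign diagrams.  Section~\ref{sec:half} returns to the average singular value.

We repeatedly use the formula
\begin{equation}\label{eq:mellin}
 x^s=c_s\int_0^\infty T^{s-1}\frac{x}{T+x}\dd T,\qquad
 c_s:=\frac{\sin\pi s}{\pi},\qquad 0<s<1 .
\end{equation}

\section{The recurrences and the three-source formula}\label{sec:exact}

\subsection{The bidiagonal chain}
Put
\[
 \alpha_0:=0,\qquad \alpha_{2k-1}:=k+\lambda,\qquad \alpha_{2k}:=k\qquad(k\ge1),
\]
so that $\alpha_{j+2}=\alpha_j+1$.  Let $A_1,A_2,\dots$ be independent, with $A_j$
gamma distributed of shape $\theta\alpha_j$ and rate $\theta$, and let $A_0:=0$.
Then
\[
 \E A_j=\alpha_j,\qquad \E A_j^2=\alpha_j(\alpha_j+1+b).
\]
Let $J_j$ be the symmetric tridiagonal matrix of size $j+1$ with zero diagonal
and off-diagonal entries $\sqrt{A_1},\dots,\sqrt{A_j}$.  We call the squares
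$x_i^{(j)}$ of its positive eigenvalues the \emph{points of level $j$}.  The
largest of them, $X_j$, is at most $4\max_{k\le j}A_k$.  Set
\[
 M_j(s):=\E\sum_i\bigl(x_i^{(j)}\bigr)^s,\qquad M_0(s):=0 .
\]
The points of level $2N-1$ are the squared singular values of the lower
bidiagonal matrix with diagonal $\sqrt{A_{2N-1}},\sqrt{A_{2N-3}},\dots,\sqrt{A_1}$
and subdiagonal $\sqrt{A_{2N-2}},\dots,\sqrt{A_2}$.  By \cite[Section~3]{DE02}
they have the law \eqref{eq:density}.  Hence
\[
 M_{2N-1}(s)=Q_{s,\lambda}(N).
\]
The even levels are the half-steps between consecutive dimensions.

By Cauchy interlacing, the spectral shift function
\[
 \chi_j(x):=\#\{i:x_i^{(j)}>x\}-\#\{i:x_i^{(j-1)}>x\},\qquad x>0,
\]
takes only the values $0$ and $1$.  If $f$ is absolutely continuous and $f(0)=0$,
then
\[
 \sum_if\bigl(x_i^{(j)}\bigr)-\sum_if\bigl(x_i^{(j-1)}\bigr)
 =\int_0^\infty f'(x)\chi_j(x)\dd x .
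\]
The traces of $J_j^2$ and $J_j^4$ give
\begin{equation}\label{eq:chi-moments}
 \int\chi_j(x)\dd x=A_j,\qquad \int2x\chi_j(x)\dd x=A_j^2+2A_jA_{j-1}.
\end{equation}
When the level $j\ge1$ is fixed we write
\[
 p:=\alpha_j,\qquad q:=\alpha_{j+1},\qquad \ell:=q-p .
\]
Induction on $j$ in \eqref{eq:chi-moments} shows that
\begin{equation}\label{eq:low-moments}
 M_j(1)=pq,\qquad M_j(2)=pq(p+q+b).
\end{equation}

For $T>0$ let $P_j:=\prod_i(1+x_i^{(j)}/T)$, with $P_{-1}=P_0=1$.  Expansion of
the determinant gives $P_j=P_{j-1}+(A_j/T)P_{j-2}$.  Write
$D:=T\,\mathrm d/\mathrm dT$ and define
\[
 \xi_j:=\frac{P_j}{P_{j-1}}-1,\qquad
 \omega_j:=\frac{\xi_j}{1+\xi_j},\qquad
 \Delta_j:=-D\log(1+\xi_j).
\]
Then $\xi_0=\Delta_0=0$, and for $j\ge1$
\begin{equation}\label{eq:riccati}
 A_j=T\xi_j(1+\xi_{j-1}),\qquad
 -D\xi_j=\xi_j(1-\Delta_{j-1}),\qquad
 \Delta_j=\omega_j(1-\Delta_{j-1}).
\end{equation}
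The second relation is the logarithmic derivative of the first.  In particular
$0\le\Delta_j\le\min(1,A_j/T)$.  In terms of the spectral shift,
\begin{equation}\label{eq:Delta-chi}
 \Delta_j=\int_0^\infty\frac{T\chi_j(x)}{(T+x)^2}\dd x .
\end{equation}

By Cramer's rule, $P_{j-1}/(TP_j)$ is the last diagonal entry of
$(T+J_j^2)^{-1}$.  Therefore
\begin{equation}\label{eq:weights}
 \xi_{j+1}=\frac{A_{j+1}P_{j-1}}{TP_j}=\sum_i\frac{\gamma_i}{T+x_i},
 \qquad \gamma_i\ge0,\qquad \sum_i\gamma_i=A_{j+1}.
\end{equation}
Here $x_i$ runs over the points of level $j$, together with $0$ if $j$ is even.
For $j=2N-1$, the spectral weights $\gamma_i/A_{2N}$ are Dirichlet distributed
with parameters $(\theta,\dots,\theta)$ and are independent of the points
\cite[Section~3]{DE02}.  At odd levels the $\gamma_i$ are thus independent gamma
variables of shape and rate $\theta$, independent of the points, and
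\begin{equation}\label{eq:gamma-square}
 \E\gamma_i^2=2+b .
\end{equation}

\subsection{One integration by parts}
All the recurrences come from the next identity.

\begin{lemma}[Integration by parts]\label{lem:ibp}
Fix $j\ge1$ and $T>0$, and write $\xi=\xi_{j+1}$, $\omega=\omega_{j+1}$,
$\Delta=\Delta_j$.  For every polynomial $G=G(\xi,\Delta)$,
\begin{equation}\label{eq:ibp}
 \E\Bigl[\bigl(q-T\xi-\omega(p+\Delta)\bigr)G
 +(1+b)\bigl(\xi G_\xi-\omega\Delta(1-\Delta)G_\Delta\bigr)\Bigr]=0 .
\end{equation}
\end{lemma}

\begin{proof}
\smallskip\noindent\emph{The change of variables.}
Put $B_k:=T\xi_k(1+\xi_{k+1})$ for $k<j$, and $B_j:=T\xi_j$.  The two maps
\[
 (A_1,\dots,A_{j+1})\longmapsto(\xi_1,\dots,\xi_{j+1})
 \longmapsto(B_1,\dots,B_j,\xi)
\]
are bijections of $(0,\infty)^{j+1}$.  In logarithmic coordinates their Jacobian
matrices are triangular with unit diagonal.  From \eqref{eq:riccati},
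\[
 \sum_{k\le j}A_k=\sum_{k\le j}B_k,\qquad A_{j+1}=\xi(T+B_j).
\]
Since $\alpha_{k+1}-\alpha_{k-1}=1$, $\alpha_0=0$ and
$P_j=\prod_{k\le j}(1+\xi_k)$, we also have
\[
 \prod_{k\le j+1}A_k^{\alpha_k}=(T\xi)^qP_j\prod_{k\le j}B_k^{\alpha_k}.
\]
Thus $(\log B_1,\dots,\log B_j,\log\xi)$ has density proportional to
\[
 \rho:=\Bigl(\xi^q\e^{-\xi(T+B_j)}P_j\prod_{k\le j}B_k^{\alpha_k}\e^{-B_k}
 \Bigr)^{\theta}.
\]
In these coordinates $P_j$ and $\Delta$ depend only on $B_1,\dots,B_j$.

\smallskip\noindent\emph{The dependence on $B_j$.}
Let $\eta:=B_j\,\partial/\partial B_j$.  Then $\eta\log\xi_j=1$, and
$\eta\log\xi_k=-\omega_{k+1}\,\eta\log\xi_{k+1}$ for $k<j$.  Hence
\[
 \eta\log P_j=\sum_{k\le j}\omega_k\,\eta\log\xi_k
 =\omega_j-\omega_j\omega_{j-1}+\omega_j\omega_{j-1}\omega_{j-2}-\dots=\Delta,
\]
by the last relation in \eqref{eq:riccati}.  The products
$\widetilde P_k:=\prod_{i=k}^j(1+\xi_i)$ satisfy
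\[
 \widetilde P_k=\widetilde P_{k+1}+(B_k/T)\widetilde P_{k+2},\qquad
 \widetilde P_{j+1}=\widetilde P_{j+2}=1 .
\]
So $P_j=\widetilde P_1$ is affine in $B_j$.  It follows that
$\eta^2P_j=\eta P_j$, that is, $\eta\Delta=\Delta(1-\Delta)$.

\smallskip\noindent\emph{The vector field.}
The field $V:=\xi\,\partial/\partial\xi-\omega\eta$ has zero divergence in
logarithmic coordinates, because $\omega$ depends only on $\xi$.  Since
$\omega(1+\xi)=\xi$, the terms linear in $B_j$ cancel in
\[
 V\log\rho=\theta\bigl(q-T\xi-\omega(p+\Delta)\bigr).
\]
Also $VG=\xi G_\xi-\omega\Delta(1-\Delta)G_\Delta$.  In each of the variables
$\xi$ and $B_j$, the density vanishes like a positive power at $0$ and
exponentially at infinity.  All terms are integrable, as $T\xi\le A_{j+1}$ and
$B_j\le A_j$.  Hence $\E[VG+G\,V\log\rho]=0$.  Division by $\theta=1/(1+b)$ gives
\eqref{eq:ibp}.
\end{proof}

\subsection{The signs of the remainders}
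Let $[z_0,\dots,z_k]_r$ denote the divided difference of $x\mapsto x^r$.  The
Hermite--Genocchi formula states that
\begin{equation}\label{eq:HG}
 [z_0,\dots,z_k]_r=\binom rk\E(\tau_0z_0+\dots+\tau_kz_k)^{r-k},
\end{equation}
with $(\tau_0,\dots,\tau_k)$ uniform on the simplex.  With $x_i,\gamma_i$ as in
\eqref{eq:weights}, define
\begin{align*}
 \cR_j(s)&:=\E\iint\chi_j(x)\chi_{j+1}(y)\,[x,x,y,y]_{s+1}\dd x\dd y,\\
 \cS_j(s)&:=\E\sum_i\gamma_i
   \iint\chi_j(x)\chi_{j+1}(y)\,[x_i,x,x,y,y]_{s+1}\dd x\dd y,\\
 \cV_j(s)&:=\E\sum_{i}\sum_{k:\,x_k>0}\gamma_i\gamma_kx_k\,[x_i,x_i,x_k,x_k]_{s}.
\end{align*}

\begin{lemma}[The remainders]\label{lem:remainders}
The functions $\cR_j$, $\cS_j$, $\cV_j$ are analytic for $\Re s>0$, $\Re s>1$,
$\Re s>2$, respectively.  Moreover,
\begin{equation}\label{eq:R-bound}
 |\cR_j(s)|\le K(s)\,\E X_{j+1}^{\Re s},
\end{equation}
where $K$ is locally bounded and independent of $j$.  There is a positive random
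variable $Z_j$ such that
\begin{equation}\label{eq:R-Z}
 \cR_j(s)=pq\binom{s+1}3\E Z_j^{s-2},\qquad
 \E Z_j=\frac{3(p+q)+2}4+b .
\end{equation}
In particular, for $s>0$ the remainder $\cR_j(s)$ has the sign of $s-1$.  For
$s>2$, every term in the definitions of $\cS_j(s)$ and $\cV_j(s)$ is nonnegative.
\end{lemma}

\begin{proof}
Put $\sigma=\Re s$ and $X=X_{j+1}$.  All nodes lie in $[0,X]$.  If the exponent
in \eqref{eq:HG} has nonnegative real part, bound the convex combination above by
$X$.  Otherwise bound it below by the contribution of one double node.  We take
$\max(x,y)$ in $\cR_j$ and $\cS_j$, and $x_k$ in $\cV_j$.  The weight of a double
node is beta distributed with first parameter $2$, so it has finite moments of
every order greater than $-2$.  Since $0\le\chi_j,\chi_{j+1}\le1$, the three
random expressions are bounded by
\[
 K(s)X^\sigma,\qquad K(s)A_{j+1}X^{\sigma-1},\qquad K(s)A_{j+1}^2X^{\sigma-2}
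\]
in the stated half-planes.  This proves analyticity and \eqref{eq:R-bound}.

By \eqref{eq:chi-moments}, $\E[\chi_j(x)\chi_{j+1}(y)]/(pq)$ is a probability
density.  Draw $(x,y)$ from it and put $Z_j:=\tau x+(1-\tau)y$, where $\tau$ is an
independent $\mathrm{Beta}(2,2)$ variable.  Then \eqref{eq:HG} gives the first
formula in \eqref{eq:R-Z}, and \eqref{eq:chi-moments} gives
\begin{align*}
 4pq\,\E Z_j
 &=\E\bigl[A_{j+1}(A_j^2+2A_jA_{j-1})+A_j(A_{j+1}^2+2A_{j+1}A_j)\bigr]\\
 &=pq\bigl[3(p+1+b)+2(q-1)+(q+1+b)\bigr].
\end{align*}
This is the second formula.  The last assertion follows from \eqref{eq:HG}.
\end{proof}

\subsection{The recurrences}

\begin{theorem}[Exact recurrences for every $\beta$]\label{thm:recurrences}
Let $\beta>0$, $\lambda\ge0$ and $j\ge1$.  For $s>0$,
\begin{multline}\label{eq:euler}
 p\bigl[M_{j+1}(s)-M_j(s)\bigr]+q\bigl[M_j(s)-M_{j-1}(s)\bigr]\\
 =(s+1)M_j(s)-b\,\cR_j(s).
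\end{multline}
For $s>1$,
\begin{multline}\label{eq:halfstep}
 p\bigl[M_{j+1}(s)-M_j(s)\bigr]\\
 =\frac{s+1}2M_j(s)+\frac{s-1}2(s-\ell-b)M_j(s-1)-b\,\cS_j(s).
\end{multline}
For $s>2$,
\begin{multline}\label{eq:HT}
 (s+1)M_j(s)=\bigl[(2s-1)(p+q)+b(s+1)\bigr]M_j(s-1)\\
 +(s-2)(s-1-\ell-2b)(s-1+\ell+b)M_j(s-2)+6b\,\cV_j(s).
\end{multline}
\end{theorem}

\begin{proof}
Keep the notation of Lemma~\ref{lem:ibp}, and set
\[
 h_j:=\E\sum_i\frac{x_i^{(j)}}{T+x_i^{(j)}},\qquad
 \mu_k:=\E\xi^k,\qquad
 \Pi:=\Delta_j\Delta_{j+1}=\omega\Delta(1-\Delta).
\]
By \eqref{eq:Delta-chi} and \eqref{eq:riccati},
\[
 \E\Delta_j=h_j-h_{j-1},\qquad
 \E[\xi^k(1-\Delta)]=-\tfrac1kD\mu_k\quad(k\ge1).
\]
We also use the rule $-T\,Df=(1-D)(Tf)$.

\smallskip\noindent\emph{The moments of $\xi$.}
Take $G=1$ in \eqref{eq:ibp}.  Since $\omega\Delta=\omega_{j+1}-\Delta_{j+1}$, we
obtain
\[
 T\mu_1=q-\alpha_{j+2}\E\omega_{j+1}+h_{j+1}-h_j .
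\]
On the other hand $T\xi=A_{j+1}(1-\omega_j)$, so independence gives
$T\mu_1=q-\alpha_{j+1}\E\omega_j$.  Thus $\alpha_{j+1}\E\omega_j-h_j$ does not
depend on $j$.  It vanishes at $j=1$, where $\alpha_2=1$ and $\omega_1=\Delta_1$.
Hence
\begin{equation}\label{eq:mu1}
 T\mu_1=q-h_j .
\end{equation}
The choices $G=1+\xi$ and $G=\xi(1+\xi)$ now give
\begin{align}
 T\mu_2&=h_j+(\ell+b-D)\mu_1,\label{eq:mu2}\\
 T\mu_3&=(q+1+b)\mu_1-T\mu_2+\bigl(\ell+1+2b-\tfrac12D\bigr)\mu_2.\label{eq:mu3}
\end{align}

\smallskip\noindent\emph{Three resolvent identities.}
For $G=g(\xi)(1-\Delta)$, the terms of \eqref{eq:ibp} that are quadratic in
$\Delta$ are $-g\Pi$ and $(1+b)g\Pi$.  They cancel precisely at $\beta=2$.  In
general,
\[
 b\,\E[g(\xi)\Pi]
 =\E\Bigl[(1-\Delta)\bigl((T\xi-q+p\omega)g(\xi)-(1+b)\xi g'(\xi)\bigr)\Bigr].
\]
Take $g=1$ and use \eqref{eq:mu1}.  Then take $g=\xi$ and use
$\xi\omega=\xi-\omega$.  The results are
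\begin{align}
 b\,\E\Pi&=p(h_{j+1}-h_j)+q(h_j-h_{j-1})-(1-D)h_j,\label{eq:res0}\\
 b\,\E[\xi\Pi]&=\tfrac12(1-D)(T\mu_2)+(\ell+1+b)D\mu_1-p(h_{j+1}-h_j).
 \label{eq:res1}
\end{align}
The choice $g=\xi(1+\xi)$ gives
\[
 b\,\E[\xi(1+\xi)\Pi]
 =-\tfrac13TD\mu_3-\tfrac12(T-\ell-2-2b)D\mu_2+(q+1+b)D\mu_1 .
\]
After $\mu_3$ is eliminated by \eqref{eq:mu3}, this becomes
\begin{multline}\label{eq:res2}
 6b\,\E[\xi(1+\xi)\Pi]=2(q+1+b)(1+2D)\mu_1+(1-D)(T\mu_2)\\
 +(D+2)(D+\ell+1+2b)\mu_2 .
\end{multline}

\smallskip\noindent\emph{Integer moment orders.}
Because the $A_k$ have moments of all orders, the functions in
\eqref{eq:res0}--\eqref{eq:res2} are smooth in $1/T\in[0,\infty)$.  Let
$\langle f\rangle_s$ be $(-1)^{s-1}$ times the Taylor coefficient of $T^{-s}$ in
$f$.  Then
\[
 \langle h_j\rangle_s=M_j(s),\qquad
 \langle Df\rangle_s=-s\langle f\rangle_s,\qquad
 \langle f/T\rangle_s=-\langle f\rangle_{s-1}.
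\]
For integers $s\ge3$, equations \eqref{eq:mu1} and \eqref{eq:mu2} give
\begin{align*}
 \langle\mu_1\rangle_s&=M_j(s-1),\\
 \langle T\mu_2\rangle_s&=M_j(s)+(\ell+b+s)M_j(s-1),\\
 \langle\mu_2\rangle_s&=-M_j(s-1)-(\ell+b+s-1)M_j(s-2).
\end{align*}
For the left-hand sides, use \eqref{eq:Delta-chi}, \eqref{eq:weights} and
\[
 \xi(1+\xi)\Pi=(-D\xi)(\xi+D\xi)
 =\sum_{i,k}\frac{\gamma_i\gamma_k\,Tx_k}{(T+x_i)^2(T+x_k)^2},
\]
together with the expansion
\[
 \prod_{i=0}^k\frac1{T+z_i}
 =\sum_{r\ge k}(-1)^{r-k}[z_0,\dots,z_k]_r\,T^{-r-1}.
\]
They give
\[
 \langle\E\Pi\rangle_s=-\cR_j(s),\qquad
 \langle\E[\xi\Pi]\rangle_s=\cS_j(s),\qquad
 \langle\E[\xi(1+\xi)\Pi]\rangle_s=\cV_j(s).
\]
Substitution in \eqref{eq:res0}--\eqref{eq:res2} proves
\eqref{eq:euler}--\eqref{eq:HT} for integers $s\ge3$.  In the last case the
coefficient of $M_j(s-1)$ simplifies as
\begin{multline*}
 2(q+1+b)(1-2s)+(s+1)(\ell+b+s)+(s-2)(\ell+1+2b-s)\\
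 =-(2s-1)(p+q)-b(s+1).
\end{multline*}

\smallskip\noindent\emph{Real moment orders.}
Let $f(s)$ be the difference of the two sides of one of the three identities.  By
\eqref{eq:HG}, on $\Re s\ge4$ each term of $f$ is a polynomial in $s$ times
$\int z^{s-4}\nu(\mathrm dz)$, where $\nu$ is a finite positive measure on
$(0,\infty)$ with an exponential moment.  Hence, for some constants $K_0,K_1$,
\[
 |f(s)|\le K_0|s|^4K_1^{\Re s}\,\Gamma(\Re s),\qquad \Re s\ge4 .
\]
We have $|\Gamma(\sigma+iy)|\ge\Gamma(\sigma)(\cosh\pi y)^{-1/2}$ for
$\sigma\ge1/2$ \cite[(5.6.7)]{DLMF}.  So $f(s)/(K_1^s\Gamma(s))$ is
$O(\e^{2|s|})$ in this half-plane.  By Carlson's theorem
\cite[\S5.81]{Titchmarsh}, an analytic function on a closed right half-plane that
is $O(\e^{k|s|})$ with $k<\pi$ and vanishes at the integers is identically zero.
Thus $f=0$ for $\Re s\ge4$.  The analyticity in Lemma~\ref{lem:remainders} extends
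this to the stated ranges.
\end{proof}

\begin{remark}[The unitary case]
Let $b=0$.  Eliminating the even levels from \eqref{eq:euler} at
$j=2N-2,2N-1,2N$ gives
\[
 Q_{s,\lambda}(N+1)-2Q_{s,\lambda}(N)+Q_{s,\lambda}(N-1)
 =\frac{s(s+1)}{N(N+\lambda)}Q_{s,\lambda}(N).
\]
This is the recurrence of \cite{CMOS} used in
\cite{HutnikI,BaslingkerDan,AbreuPatil}.  Equation \eqref{eq:HT} reduces to the
recurrence of \cite{HT}.
\end{remark}

\subsection{The three sources}
Put $\varphi_s(x):=(1+x)^{s+1}-1-(s+1)x$.

\begin{corollary}[Three-source formula]\label{cor:sources}
Let $s>0$ and $N\ge1$, and write $Q:=Q_{s,\lambda}(N)$ and $H:=M_{2N}(s)$.  Then
$H\ge Q$, and
\begin{multline}\label{eq:sources}
 N(N+1)^{s+1}\Gamma_{N,s,\lambda}\\
 =\bigl[N\varphi_s(1/N)Q-s(H-Q)\bigr]+\lambda(H-Q)+b\,\cR_{2N}(s).
\end{multline}
\end{corollary}

\begin{proof}
The inequality follows from $\chi_{2N}\ge0$.  At $j=2N$ we have $p=N$ and
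$q=N+\lambda+1$, so \eqref{eq:euler} reads
\[
 NQ_{s,\lambda}(N+1)=(N+s+1)Q+(s-\lambda)(H-Q)-b\,\cR_{2N}(s).
\]
Subtract this from $N(1+1/N)^{s+1}Q$.
\end{proof}

By analogy with the two-source formula of \cite{HutnikI}, we call the three terms
the square source, the shape source and the \emph{temperature source}.  The
temperature source has the sign of $(2-\beta)(s-1)$ for every $N$.

\section{A comparison principle on the negative axis}\label{sec:comparison}

In this section the shape may grow with the dimension.  Fix $\delta,\lambda\ge0$,
and let $\E_N$ refer to the ensemble of size $N$ and shape $\delta N+\lambda$.
Fixed shape corresponds to $\delta=0$, and fixed aspect ratio to $\lambda=0$.  For
$t>0$ and $0\le z\le1$ define
\[
 u_N(t):=\frac1N\E_N\sum_{i=1}^N\frac{t}{t+x_i/N},\qquad
 F_N(t,z):=\Bigl(\E_N\prod_{i=1}^N\frac{zt+x_i/N}{t+x_i/N}\Bigr)^{1/N}.
\]
The function $F_N$ is positive and smooth on $(0,\infty)\times[0,1]$, and
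\begin{equation}\label{eq:F-boundary}
 F_N(t,1)=1,\qquad \partial_zF_N(t,1)=u_N(t),\qquad
 \lim_{t\to\infty}F_N(t,z)=z,
\end{equation}
the limit being uniform in $z$.  The comparison will hold under the condition
\begin{equation}\label{eq:condition}
 \lambda\ge b,\qquad\text{or}\qquad \delta=0\ \text{ and }\ \lambda\ge b/2 .
\end{equation}
It is automatic when $\beta\ge2$.

\subsection{The parabolic equation}

\begin{lemma}[Equation for the determinant ratio]\label{lem:pde}
For every $\beta>0$,
\begin{equation}\label{eq:pde}
 -t\,\partial_tF_N=\theta(1-z)\cL_N[F_N],
\end{equation}
where
\[
 \cL_N[F]:=zF_{zz}+(N-1)\frac{zF_z^2}{F}+(1+\lambda+\delta N)F_z-Nt(F-zF_z).
\]
Moreover, $u=u_N$ satisfies
\begin{equation}\label{eq:loop}
 u^2+\delta u-t(1-u)\le\frac{b\,tu'-\lambda u}{N}.
\end{equation}
\end{lemma}

\begin{proof}
Put $T=Nt$, $\Lambda=\delta N+\lambda$, $v_i=T/(T+x_i)$ and
$\Omega=\prod_i(1-v_i+zv_i)$.  Let $\Omega_i$ and $\Omega_{ik}$ be the same
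product with the indicated factors left out, and let $\Phi=\E_N\Omega=F_N^N$.
Integrate by parts in \eqref{eq:density} along the field
\[
 w_i:=x_iv_i\Omega_i=T(1-v_i)\Omega_i .
\]
There are no boundary terms, since $w_i$ contains the factor $x_i$ and the density
vanishes on the diagonals.  Direct calculation gives
\[
 \frac{\partial w_i}{\partial x_i}=v_i^2\Omega_i,\qquad
 \frac{w_i-w_k}{x_i-x_k}=zv_iv_k\Omega_{ik}.
\]
We also have $\sum_iv_i\Omega_i=\partial_z\Omega$,
$\sum_{i\ne k}v_iv_k\Omega_{ik}=\partial_z^2\Omega$ and
$\sum_i(1-v_i)\Omega_i=N\Omega-z\,\partial_z\Omega$.  Therefore
\begin{equation}\label{eq:aomoto}
 \E_N\sum_iv_i(1-v_i)\Omega_i
 =\theta\bigl[z\Phi_{zz}+(1+\Lambda)\Phi_z-T(N\Phi-z\Phi_z)\bigr].
\end{equation}
Multiplied by $1-z$, the left-hand side equals $-t\Phi_t$.  Substituting
$\Phi=F_N^N$ gives \eqref{eq:pde}.

At $z=1$ the left-hand side of \eqref{eq:aomoto} is $Ntu'$, while $\Phi_z=Nu$ and
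\[
 \Phi_{zz}=\E_N\Bigl(\sum_iv_i\Bigr)^2-Nu+Ntu'\ge N^2u^2-Nu+Ntu' .
\]
This gives \eqref{eq:loop}.
\end{proof}

\subsection{A one-sided Marchenko--Pastur bound}
Let $u_*(t)$ be the root in $(0,1)$ of the Marchenko--Pastur equation
$u^2+\delta u=t(1-u)$.

\begin{lemma}[Supersolution property]\label{lem:super}
Assume \eqref{eq:condition}.  Then $u_N\le u_*$, and
\[
 \cL_{N+1}[F_N]\le\cL_N[F_N]\qquad\text{on }(0,\infty)\times[0,1].
\]
\end{lemma}

\begin{proof}
\smallskip\noindent\emph{The resolvent bound.}
Write $u=u_N$.  The left-hand side of \eqref{eq:loop} has the sign of $u-u_*$.  We
have $0\le tu'\le u$, so the right-hand side is nonpositive if $\lambda\ge b$.

It remains to consider $\delta=0$ and $\lambda\ge b/2>0$.  Then
$tu_*'/u_*=u_*/(2u_*+t)<1/2$.  At any $t$ with $u>u_*$, inequality
\eqref{eq:loop} gives $tu'/u>\lambda/b\ge1/2$.  So $u/u_*$ is strictly increasing
wherever it exceeds $1$.  Since $u/u_*\to1$ as $t\to\infty$, it never exceeds $1$.

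\smallskip\noindent\emph{The tilted resolvent.}
For $0<z\le1$, with the notation of the previous proof,
\[
 y:=\frac{z\,\partial_zF_N}{F_N}
 =\frac1{\E_N\Omega}\,\E_N\Bigl[\Omega\cdot\frac1N\sum_i\frac{zT}{zT+x_i}\Bigr].
\]
The kernel $(x_k-x_i)_+^\beta$ is a log-concave function of the difference, so it
is totally positive of order two.  The density \eqref{eq:density} is therefore
MTP$_2$.  By \cite{KarlinRinott}, bounded coordinatewise increasing functions of
the points have nonnegative covariance.  The factor $\Omega$ is increasing in each
$x_i$ because $z\le1$, and the sum is decreasing.  Hence
\[
 0\le y\le u_N(zt)\le u_*(zt),
\]
and so $y^2+\delta y-zt(1-y)\le0$.  Finally,
\[
 \cL_{N+1}[F_N]-\cL_N[F_N]=\frac{F_N}{z}\bigl(y^2+\delta y-zt(1-y)\bigr).
\]
The case $z=0$ follows by continuity.
\end{proof}

\subsection{Comparison of dimensions}

\begin{theorem}[Monotonicity of the resolvent]\label{thm:resolvent}
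Assume \eqref{eq:condition}.  For all $N\ge1$, $t>0$ and $0\le z\le1$,
\[
 F_{N+1}(t,z)\le F_N(t,z),\qquad u_N(t)\le u_{N+1}(t).
\]
The second inequality is strict outside a discrete subset of $(0,\infty)$.
\end{theorem}

\begin{proof}
\smallskip\noindent\emph{The maximum principle.}
Put $w:=F_{N+1}-F_N$, and suppose that $w(t_0,z_0)>0$ at some point.  By
\eqref{eq:F-boundary}, $w$ attains a positive maximum over
$[t_0,\infty)\times[0,1]$ at a point $(t,z)$ with $z<1$.  There $w_t\le0$.  By
\eqref{eq:pde} and Lemma~\ref{lem:super},
\[
 0\le\frac{-tw_t}{\theta(1-z)}
 =\cL_{N+1}[F_{N+1}]-\cL_N[F_N]
 \le\cL_{N+1}[F_{N+1}]-\cL_{N+1}[F_N].
\]
If $0<z<1$, then $w_z=0$, $w_{zz}\le0$ and $1/F_{N+1}<1/F_N$.  If $z=0$, then
$w_z\le0$ and all terms with a factor $z$ vanish.  In both cases the last
difference is at most $-(N+1)tw<0$.  This contradiction proves $w\le0$.  Since
$w(t,1)=0$, we conclude that $u_{N+1}(t)-u_N(t)=w_z(t,1)\ge0$.

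\smallskip\noindent\emph{Strictness.}
In the bidiagonal model the largest point lies between $A_{2N-1}$ and
$A_1+\dots+A_{2N-1}$.  Both are gamma variables of rate $\theta$.  So the mean
empirical law of the $x_i/N$ has a finite exponential moment of order $c$ exactly
when $c<\theta N$.  The laws for $N$ and $N+1$ are therefore different, and so are
their Stieltjes transforms.  Since $u_{N+1}-u_N$ is real analytic, its zeros are
isolated.
\end{proof}

\begin{corollary}[Operator monotone and operator convex averages]
\label{cor:operator}
For continuous $f\colon[0,\infty)\to\mathbb R$ put
$I_N(f):=N^{-1}\E_N\sum_if(x_i/N)$.
\begin{enumerate}
\item Assume \eqref{eq:condition}.  Then $I_N(f)$ is nonincreasing in $N$ for
every operator monotone $f$.  It is strictly decreasing for $f(x)=x^s$ with
$0<s<1$.
\item Let $\lambda=0$ and $\delta\ge0$.  Then $I_N(f)$ is nondecreasing in $N$ for
every operator convex $f$ if and only if $\beta\ge2$.  In that case it is strictly
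increasing for $f(x)=x^s$ with $1<s<2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The average of $x/(t+x)$ is $1-u_N(t)$, and $I_N(x)=1+\delta+\lambda/N$.  An
operator monotone function has the form
\[
 f(x)=f(0)+k_1x+\int_{(0,\infty)}\frac{x}{t+x}\,\nu(\mathrm dt),
\]
with $k_1\ge0$, $\nu\ge0$ and $\int(1+t)^{-1}\nu(\mathrm dt)<\infty$
\cite[Chapter~V]{Bhatia}.  Theorem~\ref{thm:resolvent} and \eqref{eq:mellin} give
the first part.

An operator convex function has the form
\[
 f(x)=f(0)+k_1x+k_2x^2
 +\int_{(0,\infty)}\Bigl(\frac x{1+t}-\frac x{t+x}\Bigr)\nu(\mathrm dt),
\]
with $k_2\ge0$, $\nu\ge0$ and $\int(1+t)^{-2}\nu(\mathrm dt)<\infty$
\cite[Theorem~8.1]{HMPB}.  The integrand is bounded in modulus by
$(1+x)^2/(1+t)^2$, so Fubini's theorem applies.  For $\lambda=0$, formula
\eqref{eq:low-moments} gives
\[
 I_N(x)=1+\delta,\qquad I_N(x^2)=(1+\delta)(2+\delta+b/N).
\]
If $\beta\ge2$, every term of $I_N(f)$ is thus nondecreasing.  If $\beta<2$, the
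function $x^2$ is a counterexample.  For $x^s$ with $1<s<2$ the measure is
$\nu(\mathrm dt)=c_{s-1}t^{s-1}\dd t$, which gives strictness.
\end{proof}

For instance, the first part applies to the capacity function $\log(1+rx)$ with
$r>0$, and the second to $x\log x$.

\section{The critical shape}\label{sec:critical}

We return to a fixed shape $\lambda$.  Because \eqref{eq:sources} is exact, the
limit of $N^2\Gamma_{N,s,\lambda}$ requires only the leading order of each source.
Put
\[
 a_s:=\frac{s+1}2m_s,\qquad
 \varrho_s:=\frac{4^{s-1}}{a_s}=\frac{\sqrt\pi\,\Gamma(s+1)}{2\,\Gamma(s+1/2)},
 \qquad
 \lambda_s^*:=b\,(1-\varrho_s).
\]
By the strict log-convexity of the gamma function, $\varrho_s$ is strictly
increasing, and
\begin{equation}\label{eq:varrho}
 \varrho_0=\tfrac12,\qquad \varrho_1=1,\qquad \lim_{s\to\infty}\varrho_s=\infty .
\end{equation}

\begin{proposition}[Limit of the decrement]\label{prop:limit}
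For fixed $\beta>0$, $\lambda\ge0$ and $s>0$, we have $C_{s,\lambda}(N)\to m_s$
and
\[
 N^2\,\Gamma_{N,s,\lambda}\longrightarrow a_s(\lambda-\lambda_s^*).
\]
\end{proposition}

\begin{proof}
We first show that, as $j\to\infty$,
\begin{equation}\label{eq:source-limits}
 \frac{M_j(s)-M_{j-1}(s)}{(j/2)^s}\longrightarrow a_s,\qquad
 \frac{\cR_j(s)}{(j/2)^s}\longrightarrow4^{s-1}-a_s .
\end{equation}

\smallskip\noindent\emph{The end of the chain.}
Fix $t>0$ and put $T=jt/2$.  For each fixed integer $k$ we have
$A_{j-k}/T\to1/t$ in probability.  The iterates of $y\mapsto1/(t(1+y))$ converge
uniformly on $[0,\infty)$ to the positive fixed point $\xi_*$.  So
\eqref{eq:riccati} gives $\xi_{j-k}\to\xi_*$ in probability for each fixed $k$.
In the alternating sum $\Delta_j=\omega_j-\omega_j\omega_{j-1}+\cdots$, the error
of a truncation is at most the first omitted term.  Hence $\Delta_j$ and
$\Delta_{j+1}$ both converge in probability to
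\[
 \Delta_*(t)=\frac{\xi_*}{1+2\xi_*}
 =\frac12\Bigl(1-\sqrt{\frac t{t+4}}\Bigr)
 =\frac12\int_0^4\frac{x}{t+x}\,\frac{\mathrm dx}{\pi\sqrt{x(4-x)}} .
\]
Note that $\Delta_*^2=\Delta_*-1/(t+4)$.

\smallskip\noindent\emph{Orders below one.}
For $0<s<1$, formulas \eqref{eq:mellin} and \eqref{eq:Delta-chi} give
\begin{align*}
 M_j(s)-M_{j-1}(s)&=c_s\int_0^\infty T^{s-1}\E\Delta_j\dd T,\\
 \cR_j(s)&=-c_s\int_0^\infty T^{s-1}\E[\Delta_j\Delta_{j+1}]\dd T .
\end{align*}
After the substitution $T=jt/2$, both expectations are at most a constant times
$\min(1,1/t)$, uniformly in $j$.  Dominated convergence proves
\eqref{eq:source-limits}, because
\[
 c_s\int_0^\infty t^{s-1}\Delta_*(t)\dd t=a_s,\qquad
 c_s\int_0^\infty\frac{t^{s-1}}{t+4}\dd t=4^{s-1}.
\]

\smallskip\noindent\emph{All orders.}
For each integer $r\ge1$ we have
$\sum_{k\le j}\E(A_k-\alpha_k)^{2r}=O(j^{r+1})=O(j^{2r})$.  Since
$X_j\le4\max_{k\le j}A_k$, it follows that $\E X_j^\sigma=O(j^\sigma)$, locally
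uniformly in $\sigma>0$.  By $0\le\chi_j\le1$ and \eqref{eq:R-bound}, the
left-hand sides in \eqref{eq:source-limits} are locally uniformly bounded analytic
functions on $\Re s>0$.  Vitali's theorem extends \eqref{eq:source-limits} to this
half-plane.

\smallskip\noindent\emph{Adding the sources.}
Summing the first limit over $j\le2N-1$ gives
$C_{s,\lambda}(N)\to2a_s/(s+1)=m_s$.  Now divide \eqref{eq:sources} by $N^s$.  The
square source tends to $s(s+1)m_s/2-sa_s=0$.  The other two sources tend to
$\lambda a_s$ and $b(4^{s-1}-a_s)=-a_s\lambda_s^*$.
\end{proof}

\section{The sign diagrams}\label{sec:diagram}

\subsection{High moments}
For $s>2$ and $\beta\le2$, all three remainders have a favorable sign.  We first
use \eqref{eq:HT} to compare consecutive moment orders.

\begin{lemma}[Ratio of consecutive moments]\label{lem:ratio}
Let $\beta\le2$, $\lambda\ge0$ and $s>2$.  Then, for every $N\ge1$,
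\[
 (s+1)Q_{s,\lambda}(N)\ge2(2s-1)N\,Q_{s-1,\lambda}(N).
\]
\end{lemma}

\begin{proof}
Write $Q_s=Q_{s,\lambda}(N)$.  Apply \eqref{eq:HT} at $j=2N-1$, where
$p=N+\lambda$, $q=N$ and $\ell=-\lambda$.  Keeping only the terms with $i=k$ in
$\cV_j$ and using \eqref{eq:gamma-square}, we get
\[
 6\cV_j(s)\ge(2+b)s(s-1)(s-2)Q_{s-2}.
\]
Since $b\ge0$, the resulting coefficient of $(s-2)Q_{s-2}$ is
\begin{multline*}
 (s-1+\lambda-2b)(s-1-\lambda+b)+b(2+b)s(s-1)\\
 =(s-1)^2-\lambda^2+3b\lambda+b(s-1)(2s-1)+b^2(s-2)(s+1)\ge-\lambda^2 .
\end{multline*}
Chebyshev's integral inequality for the mean empirical law gives
$Q_{s-1}\ge(N+\lambda)Q_{s-2}\ge\lambda Q_{s-2}$.  Therefore
\[
 (s+1)Q_s\ge\bigl[(2s-1)(2N+\lambda)-(s-2)\lambda\bigr]Q_{s-1}
 \ge2(2s-1)NQ_{s-1}. \qedhere
\]
\end{proof}

\begin{proposition}[Decrease of the high moments]\label{prop:high}
Let $\beta\le2$, $\lambda\ge0$ and $s>2$.  Then, for every $N\ge1$,
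\[
 N(N+1)^{s+1}\Gamma_{N,s,\lambda}>b\,\cR_{2N}(s)\ge0 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:sources} it suffices to prove
$(s-\lambda)(H-Q)<N\varphi_s(1/N)Q$.  This is clear if $\lambda\ge s$, so let
$\lambda<s$.  In \eqref{eq:halfstep} at $j=2N-1$, both terms that contain $b$ are
nonpositive.  Hence
\[
 (N+\lambda)(H-Q)\le\frac{s+1}2Q+\frac{(s-1)(s+\lambda)}2Q_{s-1,\lambda}(N).
\]
Multiply by $(s-\lambda)/(N+\lambda)$ and apply Lemma~\ref{lem:ratio}.  Since
$2(2s-1)\ge3s$, we obtain
\begin{align*}
 (s-\lambda)(H-Q)
 &\le\frac{s(s+1)}{2N}Q+\frac{s^2(s-1)}{2N}Q_{s-1,\lambda}(N)\\
 &\le\Bigl(\frac{s(s+1)}{2N}+\frac{s(s^2-1)}{6N^2}\Bigr)Q .
\end{align*}
The last bracket is $N$ times the cubic Taylor polynomial of $\varphi_s$,
evaluated at $1/N$.  It is strictly less than $N\varphi_s(1/N)$, because
$\varphi_s^{(4)}>0$ for $s>2$.
\end{proof}

\subsection{Reversal in the convex range}
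For $1<s<2$ and $\beta<2$, the temperature source works against the unitary sign.
Jensen's inequality is enough to show when it dominates.

\begin{proposition}[Effective reversal]\label{prop:reversal}
Let $1<s<2$ and $\beta<2$.  Then $\Gamma_{N,s,0}>0$ for every $N\ge2/(2-\beta)$.
If $\beta\le1$, then $\Gamma_{N,s,0}>0$ for every $N\ge1$.
\end{proposition}

\begin{proof}
We work at level $j=2N$ with $\lambda=0$, so that $p=N$, $q=N+1$ and $\ell=1$.
Formula \eqref{eq:sources} can be written as
\begin{equation}\label{eq:sources-square}
 N(N+1)^{s+1}\Gamma_{N,s,0}
 =\bigl((1+1/N)^s-1\bigr)(N+1)Q-sH+b\,\cR_j(s).
\end{equation}

\smallskip\noindent\emph{The half-step.}
Subtracting \eqref{eq:halfstep} from \eqref{eq:euler} gives
\begin{multline}\label{eq:downstep}
 (N+1)(H-Q)=\frac{s+1}2H-\frac{s-1}2(s-1-b)M_j(s-1)\\
 -b\bigl(\cR_j(s)-\cS_j(s)\bigr).
\end{multline}
By \eqref{eq:mellin}, $x^{s+1}=c_{s-1}\int_0^\infty T^{s-2}x^3(T+x)^{-1}\dd T$.
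Taking divided differences, we find
\[
 \cR_j(s)-\cS_j(s)=c_{s-1}\int_0^\infty T^{s-1}\,\E[(1+\xi)\Pi]\dd T,
\]
in the notation of the proof of Theorem~\ref{thm:recurrences}.  By
\eqref{eq:weights}, $1-\Delta=-D\xi/\xi$ is the average of the numbers
$T/(T+x_i)$ with weights proportional to $\gamma_i/(T+x_i)$.  Concavity of
$v(1-v)$ gives
\[
 (1+\xi)\Pi=\xi\Delta(1-\Delta)\ge\sum_i\frac{\gamma_i\,Tx_i}{(T+x_i)^3}.
\]
Equation \eqref{eq:mu1} says that $\E\sum_i\gamma_ix_i/(T+x_i)=h_j$.  By
\eqref{eq:mellin} it implies $\E\sum_i\gamma_ix_i^{s-1}=M_j(s-1)$.  Since
\[
 c_{s-1}\int_0^\infty\frac{T^sx}{(T+x)^3}\dd T=\frac{s(s-1)}2x^{s-1},
\]
we obtain $\cR_j(s)-\cS_j(s)\ge\frac12s(s-1)M_j(s-1)$.  The last two terms of
\eqref{eq:downstep} therefore add up to at most
$-\frac12(1+b)(s-1)^2M_j(s-1)\le0$.  Hence
\begin{equation}\label{eq:Q-lower}
 (N+1)Q\ge\Bigl(N-\frac{s-1}2\Bigr)H .
\end{equation}

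\smallskip\noindent\emph{Comparison of the sources.}
The function $r(x):=sx-\bigl((1+x)^s-1\bigr)\bigl(1-\frac{s-1}2x\bigr)$ satisfies
\[
 r(0)=r'(0)=0,\qquad r''(x)=\tfrac12s(s^2-1)\,x(1+x)^{s-2}.
\]
Thus $r(x)<s(s^2-1)x^3/12$ for $x>0$.  By \eqref{eq:sources-square} and
\eqref{eq:Q-lower},
\[
 N(N+1)^{s+1}\Gamma_{N,s,0}\ge b\,\cR_j(s)-Nr(1/N)H
 >b\,\cR_j(s)-\frac{s(s^2-1)}{12N^2}H .
\]
Put $L:=2N+1+b$.  H\"older's inequality and \eqref{eq:low-moments} give
$H\le N(N+1)L^{s-1}$.  By \eqref{eq:R-Z} we have $\E Z_j\le L$, so Jensen's
inequality gives $\E Z_j^{s-2}\ge L^{s-2}$.  Consequently,
\[
 (N+1)^s\,\Gamma_{N,s,0}>\frac{s(s^2-1)}6L^{s-2}\Bigl(b-\frac L{2N^2}\Bigr).
\]
The bracket is nonnegative when $b(2N^2-1)\ge2N+1$.  This holds if $b(N-1)\ge1$,
which is the condition $N\ge2/(2-\beta)$.

\smallskip\noindent\emph{The first step for $\beta\le1$.}
For $\beta\le1$ only $N=1$ remains.  Here $Q=\E A_1^s$ and $H=\E(A_1+A_2)^s$.  The
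ratio $A_1/(A_1+A_2)$ has law $\mathrm{Beta}(\theta,\theta)$ and is independent of
the sum.  Let $Y$ have law $\mathrm{Beta}(\theta+1,\theta)$, and let $U$ be
independent and uniform on $[1,2]$.  Then
\[
 \frac{2(2^s-1)Q}{sH}=\E(UY)^{s-1}\ge\exp\bigl((s-1)\,\E\log(UY)\bigr).
\]
We have $\E\log U=2\log2-1$.  The duplication formula for the digamma function
$\psi$ gives
\[
 \E\log Y=\psi(\theta+1)-\psi(2\theta+1)
 =\tfrac12\bigl(\psi(\theta+1)-\psi(\theta+\tfrac12)\bigr)-\log2 .
\]
This decreases in $\theta$ and equals $1-2\log2$ at $\theta=1/2$.  So
$2(2^s-1)Q\ge sH$ for $\beta\le1$.  Since $b\,\cR_2(s)>0$, formula
\eqref{eq:sources-square} gives $\Gamma_{1,s,0}>0$.
\end{proof}

\subsection{The sharp thresholds}

\begin{theorem}[Square sign diagram for every $\beta$]\label{thm:square}
Let $\beta>0$ and $\lambda=0$.
\begin{enumerate}
\item Fix $0<s<1$.  If $\beta\ge2$, then $\Gamma_{N,s,0}>0$ for every $N\ge1$.
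If $\beta<2$, then $\Gamma_{N,s,0}<0$ for all sufficiently large $N$.
\item Fix $1<s<2$.  If $\beta\ge2$, then $\Gamma_{N,s,0}<0$ for every $N\ge1$.
If $\beta<2$, then $\Gamma_{N,s,0}>0$ for every $N\ge2/(2-\beta)$, and for every
$N\ge1$ when $\beta\le1$.
\item Fix $s>2$.  If $\beta\le2$, then $\Gamma_{N,s,0}>0$ for every $N\ge1$.
If $\beta>2$, then $\Gamma_{N,s,0}<0$ for all sufficiently large $N$.
\end{enumerate}
At the two remaining orders, $\Gamma_{N,1,0}=0$ and
$\Gamma_{N,2,0}=b/(N(N+1))$.
\end{theorem}

\begin{proof}
For $\beta\ge2$, parts (1) and (2) are Corollary~\ref{cor:operator} with
$\delta=\lambda=0$.  The rest of part (2) is Proposition~\ref{prop:reversal}, and
the first half of part (3) is Proposition~\ref{prop:high}.  By
Proposition~\ref{prop:limit} and \eqref{eq:varrho}, the limit of
$N^2\Gamma_{N,s,0}$ has the sign of $(2-\beta)(s-1)$.  This proves the two
statements about large $N$.  The last two formulas follow from
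\eqref{eq:low-moments}.
\end{proof}

\begin{theorem}[Sharp thresholds at fixed shape]\label{thm:shape}
Let $\beta>0$ and $\lambda\ge0$.
\begin{enumerate}
\item The sequence $N\mapsto C_{s,\lambda}(N)$ is strictly decreasing for every
$0<s<1$ if and only if $\lambda\ge1/\beta-1/2$.
\item It is strictly decreasing for every $s>2$ if and only if $\beta\le2$.
\end{enumerate}
Under these conditions, $C_{s,\lambda}(N)>m_s$ for every $N\ge1$ and every $s$ in
the corresponding range.
\end{theorem}

\begin{proof}
Since $b/2=1/\beta-1/2$, the conditions are sufficient by
Corollary~\ref{cor:operator} with $\delta=0$ and by Proposition~\ref{prop:high}.
By \eqref{eq:varrho}, $\lambda_s^*\to b/2$ as $s\downarrow0$.  If $\beta>2$, then
$\lambda_s^*\to\infty$ as $s\to\infty$.  So when either condition fails, there is
an $s$ in the corresponding range with $\lambda<\lambda_s^*$.  For this $s$,
Proposition~\ref{prop:limit} shows that the sequence is eventually increasing.
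The comparison with $m_s$ follows from $C_{s,\lambda}(N)\to m_s$.
\end{proof}

\section{The half moment and average singular values}\label{sec:half}

At $s=1/2$ we have $m_{1/2}=8/(3\pi)$, $a_{1/2}=2/\pi$ and $\varrho_{1/2}=\pi/4$.
The preceding results take the following form.

\begin{corollary}[Average singular value]
The square average singular value $C_{1/2,0}(N)$ is a strictly decreasing function
of $N$ if and only if $\beta\ge2$.  In that case
\[
 \frac8{3\pi}<C_{1/2,0}(N)\le
 \sqrt{\frac2\beta}\,\frac{\Gamma((\beta+1)/2)}{\Gamma(\beta/2)},\qquad N\ge1 .
\]
For every $\beta>0$, the sequence $C_{1/2,\lambda}(N)$ is strictly decreasing when
$\lambda\ge\max(0,1/\beta-1/2)$.  For every fixed $\beta>0$ and $\lambda\ge0$,
\[
 N^2\,\Gamma_{N,1/2,\lambda}\longrightarrow
 \frac2\pi\Bigl[\lambda-\Bigl(\frac2\beta-1\Bigr)\Bigl(1-\frac\pi4\Bigr)\Bigr].
\]
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:square} and~\ref{thm:shape} and
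Proposition~\ref{prop:limit}.  The upper bound is the value at $N=1$.
\end{proof}

At $\beta=4$ this proves the quaternion analogue of the complex
Bandeira--Kennedy--Singer conjecture.  At $\beta=1$ it extends the decreasing
range $\lambda\ge1$ of \cite[Theorem~1.2]{HutnikII} to $\lambda\ge1/2$, and it
recovers the transition constant $1-\pi/4$ found there.

\section{Conclusion}

The opposite behavior of real and complex average singular values comes from the
temperature source in \eqref{eq:sources}.  This term has a known sign in every
dimension and vanishes at $\beta=2$.  At square shape and $s\notin\{1,2\}$, the
unitary monotonicity persists for all $N$ when the temperature source agrees with
the unitary sign.  When it disagrees, the monotonicity is reversed for large $N$.
This is why $\beta=2$ is the exact threshold in all three bands.

We have not determined, in the two outer bands, the dimension at which the
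reversal begins.  In particular, we expect that $C_{s,0}(N)$ increases from $N=1$
for all $0<s<1$ and $\beta\le1$.  This is known for $\beta=1$ and $s=1/2$
\cite{HutnikII}, but Theorem~\ref{thm:square} gives it only for large $N$.  A proof
through \eqref{eq:sources} would need a better lower bound for the negative moment
$\E Z_{2N}^{s-2}$ than Jensen's inequality provides.

\begin{thebibliography}{99}

\bibitem{AbreuPatil}
L.~D. Abreu and P.~Patil,
\emph{Non-asymptotic bounds for the average singular value of a complex Gaussian
matrix}, arXiv:2609.07802 (2026).

\bibitem{BKS}
A.~S. Bandeira, C.~Kennedy and A.~Singer,
\emph{Approximating the little Grothendieck problem over the orthogonal and
unitary groups}, Math. Program. \textbf{160} (2016), 433--475.

\bibitem{BaslingkerDan}
J.~Baslingker and B.~Dan,
\emph{On the monotonicity of average singular values of complex Gaussian random
matrices}, arXiv:2608.27532 (2026).

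\bibitem{Bhatia}
R.~Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.

\bibitem{ChapuyDolega}
G.~Chapuy and M.~Do{\l}\c{e}ga,
\emph{Non-orientable branched coverings, $b$-Hurwitz numbers, and positivity for
multiparametric Jack expansions}, Adv. Math. \textbf{409} (2022), 108645.

\bibitem{CMOS}
F.~D. Cunden, F.~Mezzadri, N.~O'Connell and N.~Simm,
\emph{Moments of random matrices and hypergeometric orthogonal polynomials},
Comm. Math. Phys. \textbf{369} (2019), 1091--1145.

\bibitem{DE02}
I.~Dumitriu and A.~Edelman,
\emph{Matrix models for beta ensembles},
J. Math. Phys. \textbf{43} (2002), 5830--5847.

\bibitem{DE06}
I.~Dumitriu and A.~Edelman,
\emph{Global spectrum fluctuations for the $\beta$-Hermite and $\beta$-Laguerre
ensembles via matrix models}, J. Math. Phys. \textbf{47} (2006), 063302.

\bibitem{Forrester}
P.~J. Forrester, \emph{Log-Gases and Random Matrices},
Princeton University Press, Princeton, 2010.

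\bibitem{ForresterRains}
P.~J. Forrester and E.~M. Rains,
\emph{A Fuchsian matrix differential equation for Selberg correlation integrals},
Comm. Math. Phys. \textbf{309} (2012), 771--792.

\bibitem{HT}
U.~Haagerup and S.~Thorbj{\o}rnsen,
\emph{Random matrices with complex Gaussian entries},
Expo. Math. \textbf{21} (2003), 293--337.

\bibitem{HMPB}
F.~Hiai, M.~Mosonyi, D.~Petz and C.~B\'eny,
\emph{Quantum $f$-divergences and error correction},
Rev. Math. Phys. \textbf{23} (2011), 691--747.

\bibitem{HutnikI}
O.~Hutn\'{\i}k,
\emph{Dimension monotonicity in Laguerre ensembles I: Fractional moments and shape
transitions in the unitary case}, arXiv:2608.12147 (2026).

\bibitem{HutnikII}
O.~Hutn\'{\i}k,
\emph{Dimension monotonicity in Laguerre ensembles II: Average singular values and
the rectangularity transition in the orthogonal case}, arXiv:2608.12151 (2026).

\bibitem{KarlinRinott}
S.~Karlin and Y.~Rinott,
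\emph{Classes of orderings of measures and related correlation inequalities. I.
Multivariate totally positive distributions},
J. Multivariate Anal. \textbf{10} (1980), 467--498.

\bibitem{DLMF}
\emph{NIST Digital Library of Mathematical Functions},
\url{https://dlmf.nist.gov}.

\bibitem{RahmanForrester}
A.~A. Rahman and P.~J. Forrester,
\emph{Linear differential equations for the resolvents of the classical matrix
ensembles}, arXiv:1908.04963 (2019).

\bibitem{Rutishauser}
H.~Rutishauser, \emph{Der Quotienten-Differenzen-Algorithmus},
Z. Angew. Math. Phys. \textbf{5} (1954), 233--251.

\bibitem{Titchmarsh}
E.~C. Titchmarsh, \emph{The Theory of Functions}, 2nd ed.,
Oxford University Press, Oxford, 1939.

\end{thebibliography}

\end{document}
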